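# Thresholded HiZO: Optimal Query Complexity of Zeroth-order Optimization under Covariance Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of HiZO states that a sampling covariance with alignment $1+\gamma$ reduces the dimension factor in zeroth-order nonconvex optimization from $d$ to $d/(1+\gamma)$. We determine the best factor that this assumption allows. Up to rounding, it is the largest number $d_\star$ of variance weights whose average is at least $1+\gamma$. Soft-thresholding the weights gives the stationarity bound $2Ld_\star\Delta/T$ under the same alignment and smoothness assumptions. This is strictly smaller than the HiZO bound for every full-rank covariance with $\gamma>0$. The gain can be polynomial in $d$, even when all weights lie in $[1/2,2]$. We prove a matching lower bound: for every spectrum and alignment level with $d_\star$ above a universal constant, finding an $\varepsilon$-stationary point takes $\Theta(d_\star L\Delta/\varepsilon^2)$ queries. The lower bound covers all randomized algorithms that observe exact values, directional derivatives, and the guidance. It requires no relation between dimension and accuracy.

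## 1 Introduction

Zeroth-order (ZO) methods replace gradients with differences of objective values, which allows language models to be fine-tuned with little memory beyond inference (Malladi et al., 2023). Consider an $L$-smooth objective on $\mathbb R^d$ with initial gap $\Delta$, and put $K=L\Delta/\varepsilon^2$. Isotropic sampling finds a point with gradient norm at most $\varepsilon$ in $O(dK)$ evaluations (Nesterov & Spokoiny, 2017). Guided methods use side information to reduce the factor $d$.

HiZO (Anonymous, 2026) obtains a covariance $C$ of trace $d$ from forward activations. Its Theorem 1 assumes $g^\top Cg\ge(1+\gamma)\|g\|^2$ at the current gradient $g$, and replaces $d$ by $d/(1+\gamma)$. Lower bounds are available for the unguided problem. Xia & Yuan (2026) prove that randomized algorithms need $\Omega(dK)$ exact values when $d\gtrsim K\log K$. Peng et al. (2026) allow directional derivatives but prove this order only for deterministic algorithms, leaving the randomized case open. Zhou et al. (2026) prove an $\Omega(K)$ first-order bound for every $d\ge7$ (Appendix A discusses these works further). None of these results answers the following question:

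*How many queries does an aligned covariance save when it is used in the best possible way?*

The answer depends on the spectrum of $C$ through one number, the **alignment dimension** $d_\star$. Alignment forces some gradient energy onto the coordinates with the largest weights. Sampling in proportion to the weights can still spend almost all of the variance elsewhere. Subtracting a threshold removes this waste.

The paper makes three contributions:

- We replace $d/(1+\gamma)$ in the HiZO theorem by $d_\star\le d/(1+\gamma)$, with the same leading constant and two evaluations per step. A doubling variant attains the same query order without knowing $\gamma$.
- We prove that $d_\star K$ is the optimal order for each prescribed spectrum and alignment level, once $d_\star$ and $K$ exceed universal constants.
- The case $C=I_d$ gives a randomized $\Omega(dK)$ bound with directional derivatives. This answers the question of Peng et al. (2026) and removes the condition $d\gtrsim K\log K$ for the smooth class.

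## 2 Methods

### 2.1 Thresholded HiZO

**The alignment dimension.** Write $A=1+\gamma$ and $x_+=\max\{x,0\}$. Let $H\in\mathbb R^d_{\ge0}$ be variance weights with sum $d$. For $1\le A\le\max_iH_i$, define

$$d_\star(H,A)=\min_{0\le\tau<A}\ \frac{\sum_i(H_i-\tau)_+}{A-\tau}.\tag{1}$$

The choice $\tau=0$ gives $d/A$. Lemma 1 shows that the minimum is attained at zero or at one of the weights, so sorting computes it. The lemma also shows that $\lfloor d_\star\rfloor$ is the largest $k$ for which the $k$ largest weights have average at least $A$.

**Sampling and update.** Given weights $H_t$, let $\tau_t$ attain (1). Set

$$P_t=\frac{\operatorname{diag}\big((H_t-\tau_t)_+\big)}{\sum_i(H_{t,i}-\tau_t)_+},\qquad z_t=P_t^{1/2}\xi_t,\tag{2}$$

where $\xi_t$ has independent uniform signs. Then $\|z_t\|=1$, and $z_t$ has conditional covariance $P_t$. For a radius $\mu>0$, the update is

$$\widehat a_t=\frac{F(\theta_t+\mu z_t)-F(\theta_t)}{\mu},\qquad \theta_{t+1}=\theta_t-\frac{\widehat a_t}{L}z_t.\tag{3}$$

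The value $\mu=0$ denotes the directional-derivative limit $\widehat a_t=\nabla F(\theta_t)^\top z_t$. With $\tau_t=0$ and $\mu=0$, this is the fixed-norm HiZO iteration. A nondiagonal covariance is handled in the same way in its eigenbasis.

### 2.2 A variant for unknown alignment

When $\gamma$ is unknown, we use the $k$th largest weight as the threshold and try $k=2,4,8,\ldots$. Each round ends with an estimate of the gradient norm, which decides whether to stop. Appendix B.3 specifies the procedure and shows that it loses only a constant factor.

## 3 Examples

Table 1 evaluates (1) for several weight profiles $\lambda_1\ge\dots\ge\lambda_d$. Here $\bar\lambda_k=k^{-1}\sum_{i\le k}\lambda_i$ and $1\le A\le\lambda_1$.

**Table 1.** Alignment dimensions. The factor in the HiZO theorem is $d/A$ in every row.

| Weights | $\bar\lambda_k$ | $\lfloor d_\star\rfloor$ |
|---|---|---|
| $A$ on $d/A$ coordinates, zero elsewhere | $\min\{A,d/k\}$ | $d/A$ |
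| $\lambda_i=\sum_{j=i}^d1/j$ | $1+\sum_{j=k+1}^d1/j$ | at most $de^{-\gamma}$ |
| $\lambda_i=d^\alpha\big(i^{1-\alpha}-(i-1)^{1-\alpha}\big)$, $0<\alpha<1$ | $(d/k)^\alpha$ | $\lfloor dA^{-1/\alpha}\rfloor$ |
| Previous row with $\alpha=1/\log_2d$, $d\ge4$ | $(d/k)^\alpha$ | $\lfloor d^{1-\log_2A}\rfloor$ |

In the second row, the saving improves from $1+\gamma$ to $e^\gamma$. In the last row all weights lie in $[1/2,2]$, so the HiZO theorem saves at most a factor of two. At $A=\sqrt2$, thresholding saves a factor of order $\sqrt d$.

## 4 Theoretical Analysis

### 4.1 Convergence under covariance alignment

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and suppose $\mathbb EF(\theta_0)-\inf F\le\Delta$. Write $g_t=\nabla F(\theta_t)$ and $C_t=\operatorname{diag}(H_t)$. The weights may depend on the entire past. We write $\mathbb E_t$ for expectation over $\xi_t$ given the past and $H_t$.

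**Assumption 1 (Hebbian covariance alignment, HCA; Anonymous, 2026).** *Almost surely, $g_t^\top C_tg_t\ge A\|g_t\|^2$ at every iteration.*

Put $d_{\star,t}=d_\star(H_t,A)$. If $\max_iH_{t,i}<A$, then HCA forces $g_t=0$. In that case we take no step and set $d_{\star,t}=1$.

**Theorem 1 (Convergence with the alignment dimension).** *Under HCA, the iteration (2)–(3) satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\frac{\|g_t\|^2}{d_{\star,t}}\le\frac{2L\Delta}{T}+\frac{L^2\mu^2}{4}.\tag{4}$$

*In particular, if $\mu=0$ and $d_{\star,t}\le D$ throughout, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2LD\Delta}{T}.$$

*Whenever $g_t\ne0$, we have $d_{\star,t}\le d/A$, with strict inequality exactly when $\operatorname{rank}C_t>d/A$.*

Taking $D=d/A$ recovers the bound in HiZO's Theorem 1. HiZO's bounded rescaling makes every weight positive, so the inequality is strict for those weights whenever $\gamma>0$.

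**Where the gain comes from.** Since $(H_{t,i}-\tau)_+\ge H_{t,i}-\tau$, HCA gives

$$g_t^\top P_tg_t\ \ge\ \frac{(1-\tau_t/A)\,g_t^\top C_tg_t}{\sum_i(H_{t,i}-\tau_t)_+}\ =\ \frac{g_t^\top C_tg_t}{A\,d_{\star,t}}\ \ge\ \frac{\|g_t\|^2}{d_{\star,t}}.\tag{5}$$

The corresponding descent term for HiZO is $g_t^\top C_tg_t/d$. Thresholding therefore multiplies this term by at least $d/(Ad_{\star,t})$ at every aligned state. Appendix B completes the proof.

**Gaussian directions.** For $z_t\sim\mathcal N(0,P_t)$,

$$\mathbb E_t\big[(g_t^\top z_t)^2\|z_t\|^2\big]=g_t^\top P_tg_t+2g_t^\top P_t^2g_t\le3g_t^\top P_tg_t.$$

With $\mu=0$ and step size $1/(3L)$, the expected decrease is at least $g_t^\top P_tg_t/(6L)$. Thus (4) holds with $6L\Delta/T$ on the right.

### 4.2 Why no algorithm can extract more from alignment

Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum $d$, and fix $A\in[1,\lambda_1]$. An *instance* has two parts:

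- an $L$-smooth function $F$ with $F(0)-\inf F\le\Delta$;
- for each $\theta$, a distribution over diagonal matrices $C$ with spectrum $\lambda$, each satisfying $\nabla F(\theta)^\top C\,\nabla F(\theta)\ge A\|\nabla F(\theta)\|^2$.

A query $(\theta,z)$ returns $F(\theta)$, the derivative $z^\top\nabla F(\theta)$, and a fresh draw of $C$. Algorithms know $\lambda,A,L,\Delta,\varepsilon$. They may be randomized and adaptive, and their queries and outputs are unrestricted. All maps are assumed measurable.

Let $Q_\star$ be the smallest query budget with which some algorithm, on every instance, returns a point with $\|\nabla F\|\le\varepsilon$ with probability at least $2/3$.

**Theorem 2 (Optimal complexity for every spectrum).** *There are universal constants $c_1\in(0,1]$ and $c_2$ such that, whenever $\varepsilon^2\le c_1L\Delta$ and $d_\star=d_\star(\lambda,A)\ge c_2$,*

$$c_1\frac{d_\star L\Delta}{\varepsilon^2}\le Q_\star\le26\,\frac{d_\star L\Delta}{\varepsilon^2}.$$

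*The upper bound uses only function values and guidance, and it holds without the condition $d_\star\ge c_2$.*

For $\lambda=(1,\dots,1)$ and $A=1$, the guidance is always $I_d$ and $d_\star=d$.

**Corollary 1 (The unguided problem).** *If $d\ge c_2$ and $\varepsilon^2\le c_1L\Delta$, the randomized complexity with exact values and directional derivatives is $\Theta(dL\Delta/\varepsilon^2)$.*

**Outline of the lower bound.** The guidance depends on the gradient, so it could reveal the hidden parameters of a hard function. We control this in two steps. First, we construct functions on $\mathbb R^{k+1}$ that require $\Omega(kK)$ queries even when every query also answers an arbitrary yes/no question about the gradient. Second, we embed these functions, with $k$ of order $d_\star$, in a subspace whose vectors are spread over many coordinates. A random cyclic shift of the largest weights is then aligned with constant probability. Guidance can therefore be simulated with a constant expected number of yes/no questions. Appendices C and D give the proof.

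## 5 Conclusions and Discussion

The alignment dimension determines the worst-case value of an aligned covariance up to universal constants, and soft-thresholding attains that value. The lower-bound constants are very conservative. Some condition on $d_\star$ is necessary, since logarithmically many queries suffice when $d=1$ (Chewi et al., 2023).

The results concern exact evaluations, as does HiZO's main theorem. We report no experiments and make no optimality claim under minibatch noise. Theorem 2 limits what follows from alignment and the spectrum alone. The activation statistics of a particular network may contain further information.

## AI Use Statement

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## References

Anonymous. HiZO: Hebbian-informed zeroth-order optimization for efficient fine-tuning. Submission to ICLR 2027, 2026.

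A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. In *IPCO*, 2023.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

S. Cheng, G. Wu, and J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. arXiv:2107.10110, 2021.

S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *ALT*, 2023.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41(2):334–351, 1977.

A. Mafusalov and S. Uryasev. Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization*, 28(2):1077–1103, 2018.

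N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: Augmenting random search with surrogate gradients. In *ICML*, 2019.

S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

S. U. Stich, A. Raj, and M. Jaggi. Safe adaptive importance sampling. arXiv:1711.02637, 2017.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

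H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

# Appendix

## A Related Work

### A.1 Guided sampling

Maheswaranathan et al. (2019), Cheng et al. (2021), and Ryabchenko et al. (2026) guide ZO methods with surrogate gradients or hint subspaces. Stich et al. (2017) choose the best worst-case sampling distribution given coordinatewise bounds on the gradient. Our sampler applies this worst-case viewpoint to the single quadratic inequality in HCA.

The formula in (1) is known in risk analysis. The ratio $d_\star/d$ is the upper buffered probability that a uniformly chosen weight exceeds $A$ (Mafusalov & Uryasev, 2018), and Lemma 1(ii) is its standard relation to tail averages. The sign sampler and the completion of the square in Appendix B.2 come from the HiZO analysis.

### A.2 Lower bounds

Carmon et al. (2020) prove the $\Omega(K)$ first-order bound in high dimension. Xia & Yuan (2026) attach a hidden vector to each link of that chain and charge $\Omega(d)$ scalar measurements for each vector. Estimates for recovering a spherical vector from adaptive measurements also appear in Peng et al. (2026) and Dorn et al. (2026). Basu et al. (2023) study binary questions about subgradients in convex optimization.

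The closest construction to ours is that of Zhou et al. (2026). A time coordinate, a random channel through recursively nested platforms, and the counting of skipped steps through candidate queries all appear in their first-order lower bound. Appendices C and D.2 use these ideas. Our version has dimension-independent smoothness and depends on each new direction through only three linear measurements per query. It also tolerates an arbitrary extra bit per query. These properties yield the factor $k$ and permit the simulation of guidance in Appendix D.3. We prove all of them directly.

## B Derivation of the Upper Bounds

### B.1 Properties of the alignment dimension

**Lemma 1.** *Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ have sum $d$, let $1\le A\le\lambda_1$, and let $\phi(\tau)$ be the ratio in (1).*

*(i) The minimum of $\phi$ is attained at zero or at a weight. It is at most $d/A$, and is smaller exactly when more than $d/A$ weights are nonzero.*

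*(ii) For an integer $1\le k\le d$, we have $k\le d_\star$ if and only if $\bar\lambda_k\ge A$. If $k>d_\star$, then $\lambda_k<A$ and $\phi(\lambda_k)<k$. In particular, $d_\star\ge1$.*

*Proof.* The weights divide $[0,A)$ into intervals on which $\phi$ is a ratio of affine functions, and hence monotone. On the last interval its numerator has the form $a+b(A-\tau)$ with $a\ge0$, so $\phi$ is nondecreasing there. This proves attainment.

If $r$ weights are nonzero, then $\phi(\tau)\ge(d-r\tau)/(A-\tau)$, with equality for small $\tau$. For $\tau>0$, this expression is below $\phi(0)=d/A$ exactly when $r>d/A$. This proves (i).

If $\bar\lambda_k\ge A$, the numerator of $\phi(\tau)$ is at least $k(A-\tau)$, so $d_\star\ge k$. Otherwise $\lambda_k\le\bar\lambda_k<A$, and

$$\phi(\lambda_k)=\frac{k(\bar\lambda_k-\lambda_k)}{A-\lambda_k}<k.\qquad\square$$

### B.2 Descent and query count

*Proof of Theorem 1.* Put $a_t=g_t^\top z_t$. Smoothness and $\|z_t\|=1$ give $|\widehat a_t-a_t|\le L\mu/2$ and

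$$F(\theta_{t+1})\le F(\theta_t)-\frac{a_t\widehat a_t}{L}+\frac{\widehat a_t^2}{2L}
=F(\theta_t)-\frac{a_t^2}{2L}+\frac{(\widehat a_t-a_t)^2}{2L}.$$

Since $\mathbb E_ta_t^2=g_t^\top P_tg_t$,

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\frac{g_t^\top P_tg_t}{2L}+\frac{L\mu^2}{8}.\tag{6}$$

Insert (5), take expectations, and sum over $t$ to obtain (4). The comparison with $d/A$ is Lemma 1(i). $\square$

*Proof of the upper bound in Theorem 2.* Take $T=\lceil12d_\star L\Delta/\varepsilon^2\rceil$ and $\mu=\varepsilon/(2L\sqrt d)$. Return a uniformly random iterate among $\theta_0,\dots,\theta_{T-1}$. By (4), its expected squared gradient norm is at most $\varepsilon^2/6+\varepsilon^2/16<\varepsilon^2/3$. Markov's inequality gives the success probability. The query at $\theta_t$ supplies both $F(\theta_t)$ and $C_t$, so the cost is $2T\le26d_\star L\Delta/\varepsilon^2$. $\square$

### B.3 Unknown alignment

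Set $\mu=\varepsilon/(20L\sqrt d)$. For $k=2,4,8,\ldots$, perform the following round.

1. Starting from $\theta_0$, run (2)–(3) for $\lceil160kL\Delta/\varepsilon^2\rceil$ steps, with the $k$th largest weight as the threshold. Use $P_t=I_d/d$ if $k>d$ or if all thresholded weights vanish.
2. Choose one of these steps uniformly at random, and let $\theta$ be its starting point.
3. At $\theta$, compute $\widehat a$ along $200k$ independent directions $\xi/\sqrt d$. Let $Y$ be the average of $d\,\widehat a^2$. Return $\theta$ if $\sqrt Y\le2\varepsilon/3$.

**Proposition 1.** *Suppose $\varepsilon^2\le L\Delta$, and HCA holds with $d_{\star,t}\le D$ in all rounds. With probability at least $0.9$, the procedure returns an $\varepsilon$-stationary point within $O(DL\Delta/\varepsilon^2)$ evaluations. It uses neither $\gamma$ nor $D$.*

*Proof.* Let $g=\nabla F(\theta)$, and let $Y_0$ be $Y$ computed with exact derivatives. Then $|\sqrt Y-\sqrt{Y_0}|\le\varepsilon/40$. The variable $(g^\top\xi)^2$ has mean $\|g\|^2$ and variance at most $2\|g\|^4$. By Chebyshev's inequality, $|Y_0-\|g\|^2|\le\|g\|^2/2$ holds in all rounds except with probability at most $\sum_k1/(25k)=0.04$. On this event, the test accepts whenever $\|g\|\le\varepsilon/2$ and rejects whenever $\|g\|>\varepsilon$.

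Consider the first round with $k>D$, so that $k\le2D$. Lemma 1(ii) and the calculation in (5) give $g_t^\top P_tg_t\ge\|g_t\|^2/\min\{k,d\}$. By (6), $\mathbb E\|g\|^2\le\varepsilon^2/80+\varepsilon^2/1600$. Hence $\Pr(\|g\|>\varepsilon/2)<0.06$. The total cost through this round is bounded by a geometric sum of order $DL\Delta/\varepsilon^2$. $\square$

## C The Hard Functions

We construct a random function $f(s,y)$ on $\mathbb R\times\mathbb R^k$ with a size parameter $T\ge8$. The coordinate $s$ is called time, although an algorithm may query it in any order. The function decreases with $s$ along a narrow channel and increases with $s$ on the surrounding flat regions. Every $O(\cdot)$ below hides a universal constant.

### C.1 Scales and schedule

For $n\ge-1$, let $r_n=R^{(9/8)^{n+1}}$. Thus $r_{-1}=R$ and $r_n/r_{n+1}=r_n^{-1/8}$. Since $(9/8)^4<2$, we can fix a universal $R$ so large that

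$$R^{1/16}\ge24,\qquad \sum_{n\ge-1}\frac{r_n}{r_{n+1}}\le\frac1{10},\qquad 4r_{n+4}\le r_n^2\quad(n\ge-1).\tag{7}$$

For $n\ge1$, put $b_n=\lfloor r_{n+2}/r_{n+1}\rfloor$ and $B_n=b_1\cdots b_n$, with $B_0=1$. The sum in (7) gives $r_{n+2}/2\le r_2B_n\le r_{n+2}$.

A *block of level $0$* is one operation, Wait, of duration $r_2$. A *block of level $n\ge1$* is the sequence

$$\text{Split},\quad\text{Widen},\quad(\text{Move},\ \text{block of level }n-1)\text{ repeated }b_n\text{ times},\quad\text{Move},\quad\text{Close}.$$

Split lasts one unit. Each displayed Widen, Move, and Close lasts $r_n$ and is said to have level $n$.

Choose $N\ge1$ with $B_{N-1}\le T<B_N$. The *top block* is a level-$N$ block with $b=\lfloor T/B_{N-1}\rfloor$ repetitions and with its Close omitted. It occupies the time interval $[0,S]$. Let $M$ be the number of Moves in it, counting all levels.

The duration $\sigma_n$ of a level-$n$ block satisfies $\sigma_n\le b_n(\sigma_{n-1}+5r_n)$. Therefore

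$$\frac{\sigma_n}{r_2B_n}\le\frac{\sigma_{n-1}}{r_2B_{n-1}}+\frac{10r_n}{r_{n+1}},$$

and (7) gives $\sigma_n\le2r_2B_n\le2r_{n+2}$. The same calculation applies to the top block, with $bB_{N-1}\le T$ in place of $B_N$. Each of its $bB_{N-1}\ge T/2$ Waits follows a Move. We conclude that

$$S\le2r_2T,\qquad M\ge T/2,\qquad\text{every block of level }n\ge1\text{ lasts at most }r_{n-2}^2/2.\tag{8}$$

### C.2 Wells and operations

For $h\ge0$, define

$$U(h,e)=\begin{cases}2e_+^2-e_+^4/h,&e_+^2<h,\\ h,&e_+^2\ge h.\end{cases}$$

A *well* with depth $h$, center $p$, and floor radius $a\ge0$ is the function $y\mapsto U(h,\|y-p\|-a)$. It vanishes on its *floor* $\{\|y-p\|\le a\}$. It equals $h$ outside its *ball* $\{\|y-p\|\le a+\sqrt h\}$.

At each time $s\ge0$ there is a stack of wells. The last one is the *channel*, which has floor radius zero. The others are *rooms*.

The outermost room is special. It is centered at zero and equals $V(\|y\|-a)$, where $V(e)=\int_0^{e_+}\min\{t,1\}\,dt$. Its ball is all of $\mathbb R^k$. It has no depth parameter, and we take its depth derivative to be zero. For $s<0$ it is the only well, and $a=0$.

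Let $v_1,\dots,v_M$ be independent uniform unit vectors in $\mathbb R^k$. Put $p_0=0$ and $\omega(x)=3x^2-2x^3$. Below, $t$ is the time since the operation began, $h$ is the channel depth, and $\bar h$ is the depth of the innermost room. Parameters that are not mentioned remain constant.

- **Split.** The channel, of depth $h_0$, becomes a room of depth $h_0+2t-t^2$. A new channel with the same center has depth $t^2$. In the first Split, the room is the outermost one and only the channel is created.
- **Widen.** The innermost room has floor radius $2r_n\omega(t/r_n)$, and $h'=2$.
- **Move number $i$.** Let $c$ be the center of the innermost room, and set $p_i=c+r_nv_i$. The channel has center $(1-\omega)p_{i-1}+\omega p_i$, where $\omega=\omega(t/r_n)$, and $h'=2$.
- **Wait.** Here $h'=2$.
- **Close.** The innermost room, initially of depth $\bar h_0$, has depth $\bar h_0(1-\omega(t/r_n))$, and $h'=2-\bar h'$. The room is removed at the end.
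- **End**, for $s\ge S$. Here $h'=2(1-t)_+$.

Each block of positive level thus has its own room, whose center we call the center of the block. Define

$$f(s,y)=-s+(s-S)_+^2+\text{the sum of the wells present at time }s,\text{ evaluated at }y.\tag{9}$$

The schedule, depths, and floor radii are deterministic. Only the centers are random.

The *index* of the channel is the number of Moves begun so far. A room keeps the index it had when it stopped being the channel, and the outermost room has index zero. The center of a well of index $i$ depends only on $v_1,\dots,v_i$. For $x=(s,y)$, let $I(x)$ be the largest index of a well whose ball at time $s$ contains $y$.

### C.3 Geometry and regularity

**Lemma 2 (Nesting).** *Consider a block of level $n\ge1$ with center $c$, counting End as part of the top block.*

*(i) Before its Close, the wells after its room in the stack have total depth at most $r_{n-2}^2$.*

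*(ii) After its Widen, the balls of those wells lie in the floor of its room.*

*(iii) If it is not the top block, then throughout the block its room and all later wells have total depth at most $r_{n-1}^2$. Their balls lie within distance $3r_n$ of $c$.*

*Proof.* The total depth in (i) starts at zero and grows at rate at most two. For the top block it is $2S-1$ at time $S$ and grows by at most one afterward. Thus (8) gives (i). Applying (i) to the parent block gives the depth bound in (iii).

We prove the containments by induction on $n$. A level-$n$ Move starts at $c$, or within $r_{n-1}$ of the center of the preceding sub-block. It ends at distance $r_n$ from $c$. During these Moves, and during any Wait, Close, or End that directly follows them, the channel's ball is therefore within $r_n+2r_{n-1}$ of $c$.

During a sub-block of positive level, the induction hypothesis places all later balls within $r_n+3r_{n-1}<2r_n$ of $c$. This proves (ii). During Split and Widen, the channel is centered at $c$ and has radius at most $r_{n-2}$. The room in (iii) has radius at most $2r_n+r_{n-1}$, which completes the proof. $\square$

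The lemma gives $\|p_i-p_{i-1}\|\le3r_n$ for a level-$n$ Move. On $[0,1]$ we have $|\omega'|\le3/2$ and $|\omega''|\le6$. Hence every well satisfies

$$\|p'\|+|a'|\le5,\qquad \sqrt h\,\big(\|p''\|+|a''|\big)=O(1),\tag{10}$$

with $\sqrt h$ replaced by one for the outermost room.

Follow one well through time, including its change from channel to room. Its parameters are $C^1$. Its depth, extended by zero outside its lifetime, is a nonnegative $C^1$ function with $|h''|\le2$ almost everywhere. For Close, this uses $6\bar h_0/r_n^2\le6r_{n-1}^2/r_n^2<2$. Thus $0\le h+h't+t^2$ for all real $t$, which implies

$$|h'|\le2\sqrt h.\tag{11}$$

**Lemma 3 (Smoothness and gap).** *There is a universal $L_0$ such that every realization of $f$ is $L_0$-smooth and satisfies $f(0)-\inf f\le L_0T$.*

*Proof.* Wells are nonnegative and $f(0)=0$. The gap is therefore at most $S+1/4=O(T)$.

For one well, put $w=(\|y-p(s)\|-a(s))_+^2$ and $u=\min\{1,w/h\}$. On $a\ge0$, the map $(y,a)\mapsto(\|y\|-a)_+^2$ is $C^1$, with Hessian norm at most four almost everywhere. By (10), $\|\nabla w\|=O(\sqrt w)$ and $\|\nabla^2w\|=O(1)$ wherever $w<h$.

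Let $e_s$ be the time direction. The gradient of the well is

$$2(1-u)\nabla w+u^2h'e_s.\tag{12}$$

This is locally Lipschitz where $h>0$. Where $w<h$, its derivative is almost everywhere

$$2(1-u)\nabla^2w+u^2h''e_se_s^\top-\frac2h(\nabla w-uh'e_s)(\nabla w-uh'e_s)^\top,$$

which has norm $O(1)$ by (11). Where $w>h$, the Hessian is $h''e_se_s^\top$. The outermost room also has bounded Hessian, by (10), $|V''|\le1$, and $V'(\|y\|-a)\le\min\{1,\|y\|\}$.

All rooms except the innermost are constant in time. Their Hessians vanish outside their walls, meaning their balls minus their floors. These walls are disjoint by Lemma 2(ii). So at most three wells contribute to the Hessian of $f$ at almost every point.

Finally, a well has value at most $h$ and gradient $O(\sqrt h)$. Its creation and removal therefore preserve continuity of $f$ and $\nabla f$. The gradient is continuous everywhere and $O(1)$-Lipschitz within each operation, hence globally. $\square$

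**Lemma 4 (Location of small gradients).** *If $\|\nabla f(x)\|<1/20$, then $I(x)=M$.*

*Proof.* During End, a point outside the channel's ball has

$$\partial_sf=-1+2t+2(1-t)_+\ge1.$$

The channel then has index $M$. By continuity, it remains to exclude small gradients for $s<0$ and in the interiors of the other operations.

Let $u$ and $\bar u$ be the quantities in (12) for the channel and the innermost room. Let $\alpha,\beta\ge0$ be their radial slopes. Terms for an absent channel are zero. If $\alpha+\beta>0$, Lemma 2 places $y$ in the floors of all other rooms. Moreover, either the two wells are concentric or at most one of $\alpha,\beta$ is nonzero. Hence $\alpha+\beta\le\|\nabla_yf\|$. By (10) and (12),

$$|\partial_sf+1-Z|\le5(\alpha+\beta),\qquad Z:=h'u^2+\bar h'\bar u^2.$$

Suppose $\|\nabla f\|<1/20$. Then $0.7<Z<1.3$.

Let $\rho$ be the distance from $y$ to the channel's center, with $\rho=\|y\|$ for $s<0$. A well of the form $U$ with this center and floor radius zero has radial slope $4\rho(1-u)$. If that slope is below $1/20$, then $u\ge7/8$ or $\rho<0.1$. In the latter case, (11) gives $|h'|u^2\le2\sqrt{hu}\le2\rho<0.2$. There are three cases.

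*Negative time or the first Split.* Here $\beta=\min\{\rho,1\}$, so $\rho<0.1$ and $Z<0.2$.

*Any other Split.* Both wells have floor radius zero, and $h',\bar h'$ are nonnegative with sum two. If $\rho<0.1$, then $Z<0.4$. Otherwise $u,\bar u\ge7/8$, and $Z>1.5$.

*Widen, Move, Wait, or Close.* Here $\bar h'\le0$ and $h'+\bar h'=2$. If $\rho<0.1$, then $Z<0.2$. If $u=1$, then $Z\ge2$. If $7/8\le u<1$, then $\bar h'\bar u^2=0$, because $\bar h'\ne0$ only during Close, when the channel lies in the room's floor. Thus $Z>1.5$.

Every case contradicts $0.7<Z<1.3$. $\square$

## D Derivation of the Lower Bound

An *extended query* specifies a point $x$, a direction $z$, and a measurable set $E$. It returns

$$f(x),\qquad z^\top\nabla f(x),\qquad \mathbf 1\{\nabla f(x)\in E\}.$$

### D.1 Recovering one hidden direction

**Lemma 5.** *Let $k\ge8$, $q=\lfloor k/8\rfloor$, and let $v$ be uniform on the unit sphere of $\mathbb R^k$. Suppose $\widehat v$ is computed from at most $3q$ linear measurements of $v$ and at most $q$ binary questions about $v$, all chosen adaptively. For $0<\vartheta\le1$,*

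$$\Pr(\|v-\widehat v\|\le\vartheta)\le2^q(2\vartheta)^{k/2}.$$

*Proof.* Replace the binary answers by a fixed string. A union bound over strings costs $2^q$, so it suffices to treat linear measurements.

Add one measurement along $\widehat v$. By orthogonalizing and padding, we may assume that exactly $3q+1$ orthonormal directions are measured. Then $\|v-\widehat v\|$ is at least the norm of the unmeasured component of $v$.

After each measurement, rotational invariance leaves this component uniform on a sphere in the remaining subspace. By induction, its final norm has the same law as for fixed coordinate measurements. Its square is thus distributed as $X/(X+Y)$, where $X\sim\chi^2_a$ and $Y\sim\chi^2_{k-a}$ are independent and $a=k-3q-1\ge k/2$. Markov's inequality gives

$$\Pr\big(X\le\vartheta^2(X+Y)\big)\le\mathbb E\exp\Big(\frac{X+Y}4-\frac X{4\vartheta^2}\Big)
=2^{(k-a)/2}\Big(\frac12+\frac1{2\vartheta^2}\Big)^{-a/2}.$$

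The right side is at most $2^{k/2}\vartheta^a\le(2\vartheta)^{k/2}$. $\square$

### D.2 Adding the costs of the hidden directions

**Proposition 2.** *Let $k\ge256$ and $T\ge8$, and draw $f$ as in (9). A randomized algorithm making at most $kT/100$ extended queries outputs a point with $\|\nabla f\|<1/20$ with probability at most $1/10$.*

*Proof.* Fix the algorithm's random seed, and extend its rules arbitrarily to inconsistent transcripts. After its $Q\le kT/100$ queries, let it query its output forever. Put $q=\lfloor k/8\rfloor$.

**Stages.** Divide the run into stages with increasing labels, beginning with label zero. A stage with label $j$ examines up to $q$ queries. If one of them has $I(x)\ge j+2$, the stage ends at the first such query and the next label is $I(x)$. We call this a *jump*. Otherwise the stage uses all $q$ queries and the next label is $j+1$. Stop once the label is at least $M-1$. Every query preceding a stage with label $j$ has $I(x)\le j$.

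**Candidate queries.** Define *$j$-truncated answers* by replacing the value and gradient of each well of index greater than $j$ by $h(s)$ and $h'(s)e_s$. These answers depend only on $v_1,\dots,v_j$. They are correct whenever $I(x)\le j$.

Fix $j\le M-2$. Run the algorithm with $j$-truncated answers, ignoring wells of index greater than $j$ when computing $I$, until the label reaches $j$. Then continue for $q$ queries with $(j+1)$-truncated answers. Call these last points $x_{j,1},\dots,x_{j,q}$.

These points are defined for every realization and depend only on $v_1,\dots,v_{j+1}$. If the actual run has a stage with label $j$, the queries of that stage form an initial segment of this list. In particular, a jump from $j$ to $j'$ implies that some $x_{j,l}$ lies in the ball of a well of index $j'$. We will bound the unconditional probability of this event.

Fix $v_1,\dots,v_j$ and write $v=v_{j+1}$. At any time, the wells of index $j+1$ share a center $p(s)=p^0(s)+\zeta(s)v$, where $p^0$ and $\zeta$ are known. Let $z_y$ be the $y$-component of the query direction. The values and directional derivatives of these wells depend on $v$ only through $\|y-p\|^2$, $\langle y-p,p'\rangle$, and $\langle y-p,z_y\rangle$. Since $\|v\|=1$, these are determined by

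$$\langle v,y-p^0(s)\rangle,\qquad\langle v,(p^0)'(s)\rangle,\qquad\langle v,z_y\rangle.$$

Each candidate query is therefore computed from at most $3q$ linear measurements and $q$ binary questions about $v_{j+1}$. It uses no information about later vectors.

**Probability of a jump.** Fix $j'\ge j+2$, and let $n$ be the highest level among Moves $j+1,\dots,j'$. Distinct level-$n$ blocks are separated by a Move of higher level. So all these Moves lie in one level-$n$ block, whose center $c$ depends only on $v_1,\dots,v_j$. Put $r=r_{n-2}\ge R$. By (8), $j'-j\le r^2$.

Let $i$ be the last level-$n$ Move among $j+1,\dots,j'$. Suppose a candidate $x=(s,y)$ lies in the ball of a well of index $j'$.

*Case 1: $i<j'$.* The well belongs to the sub-block following Move $i$. Lemma 2(iii) gives

$$\|y-c-r_nv_i\|\le3r_{n-1}.$$

In the remaining cases $i=j'$. The well then has center $(1-\omega)p_{j'-1}+\omega(c+r_nv_{j'})$, where $\omega\in[0,1]$ is determined by $s$ and equals one after Move $j'$.

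*Case 2: $i=j'$ and $\omega\ge1/2$.* By Lemma 2, the ball has radius at most $3r_{n-1}$. The coefficient of $v_{j'}$ in its center is at least $r_n/2$.

*Case 3: $i=j'$ and $\omega<1/2$.* The well is the channel during Move $j'$, so its radius is at most $r_{n-2}$. Move $j'-1$ lies in the same level-$n$ block, and it has level $\max\{n-1,1\}$. Since $j'-1>j$, the center $c$ does not involve $v_{j'-1}$. The coefficient of $v_{j'-1}$ in the well's center is therefore at least $r_{n-1}/2$.

In each case, one specified vector with index greater than $j$ lies within $\vartheta=6r^{-1/8}$ of a point computed from $x$ and the other vectors. Condition on those other vectors and apply Lemma 5. For fixed $j,j'$, there are $q$ candidates and at most two cases. Using (7), $2q\,2^q\le2^{k/2}$, and $k\ge256$, we obtain

$$\Pr(\text{jump from }j\text{ to }j')\le2q\,2^q(12r^{-1/8})^{k/2}\le r^{-k/32}\le r^{-8}\le\frac1{R^2(j'-j)^3}.$$

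**Counting.** The expected total increase of the label through jumps is at most

$$M\sum_{g\ge2}\frac{g}{R^2g^3}\le\frac M{R^2}.$$

With probability at least $9/10$, this increase is at most $M/2$.

Suppose that, in addition, the output has gradient norm below $1/20$. By Lemma 4, query $Q+1$ has $I(x)=M$, so the label reaches at least $M-1$ by that query. At least $M/2-1$ stages then used all $q$ of their queries. Consequently,

$$Q+1\ge q(M/2-1)\ge\frac k9\cdot\frac T8.$$

Since $kT\ge2048$, this contradicts $Q\le kT/100$. Averaging over the seed completes the proof. $\square$

### D.3 Simulating guidance with a prescribed spectrum

We use Kashin's theorem (Kashin, 1977) in the following form. There is a universal $\kappa\in(0,1/4]$ such that, for every even $m$, some subspace of $\mathbb R^m$ of dimension $m/2$ satisfies

$$\|g\|_1\ge2\sqrt{\kappa m}\,\|g\|\quad\text{for all }g\text{ in the subspace}.\tag{13}$$

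Set $k+1=\lfloor\kappa^2d_\star/4\rfloor$ and $m=2(k+1)\le d$. Choose $c_2$ so large that $k\ge256$ and $k\ge\kappa^2d_\star/8$. Let $W:\mathbb R^{k+1}\to\mathbb R^d$ be a linear isometry onto such a subspace of the first $m$ coordinates. For a cyclic shift $\pi$ of $\{1,\dots,m\}$, put

$$C_\pi=\operatorname{diag}(\lambda_{\pi(1)},\dots,\lambda_{\pi(m)},\lambda_{m+1},\dots,\lambda_d).$$

**Lemma 6 (Many shifts are aligned).** *For every $g$ in the range of $W$, a uniformly random cyclic shift satisfies $g^\top C_\pi g\ge A\|g\|^2$ with probability at least $\kappa/2$.*

*Proof.* We may assume $\|g\|=1$. Put $\Lambda=\sum_{i\le m}(\lambda_i-\lambda_m)$. Then $A\le\lambda_m+\Lambda/d_\star$. This is immediate if $\lambda_m\ge A$, and otherwise follows by taking $\tau=\lambda_m$ in (1).

Let $J=\{i\le m:g_i^2\ge\kappa/m\}$. Since $\|g\|_1\le\sqrt{|J|}+\sqrt{\kappa m}$, inequality (13) gives $|J|\ge\kappa m$. The variable

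$$X=\sum_{i\in J}(\lambda_{\pi(i)}-\lambda_m)$$

lies in $[0,\Lambda]$ and has mean at least $\kappa\Lambda$. Hence $X\ge\kappa\Lambda/2$ with probability at least $\kappa/2$. On this event,

$$g^\top C_\pi g\ge\lambda_m+\frac{\kappa X}m\ge\lambda_m+\frac{\kappa^2\Lambda}{2m}\ge\lambda_m+\frac\Lambda{d_\star}\ge A.\qquad\square$$

*Proof of the lower bound in Theorem 2.* Set

$$\ell=\frac{40L_0\varepsilon}L,\qquad T=\frac{L\Delta}{1600L_0^2\varepsilon^2},\qquad F(\theta)=\frac{L\ell^2}{L_0}\,f(W^\top\theta/\ell).$$

For sufficiently small $c_1$, we have $T\ge8$. By Lemma 3, $F$ is $L$-smooth with gap at most $\Delta$. Also,

$$\nabla F(\theta)=40\varepsilon\,W\nabla f(W^\top\theta/\ell).$$

An $\varepsilon$-stationary point of $F$ therefore gives a point with $\|\nabla f\|\le1/40$.

At each $\theta$, let the guidance be $C_\pi$, with $\pi$ uniform among the cyclic shifts aligned with $\nabla F(\theta)$. Lemma 6 shows that such shifts exist. Every realization of $f$ thus defines a valid instance with spectrum exactly $\lambda$.

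To simulate a query to this instance, draw uniform shifts until one is aligned. Testing a shift is one binary question about $\nabla f$, and the same extended query supplies the requested value and directional derivative. The simulation is exact. By Lemma 6, it uses at most $2/\kappa$ extended queries in expectation, given any history.

Suppose an algorithm succeeds on every instance with probability at least $2/3$ using $Q$ queries. Simulate it, and abort if more than $20Q/\kappa$ extended queries are needed. Markov's inequality bounds the abort probability by $1/10$. The simulation then finds a point with $\|\nabla f\|<1/20$ with probability at least $2/3-1/10>1/10$.

Proposition 2 forces $20Q/\kappa>kT/100$. Therefore

$$Q>\frac{\kappa kT}{2000}\ge c_1\frac{d_\star L\Delta}{\varepsilon^2}$$

for a universal $c_1>0$. $\square$
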